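# The Price of Voting in Contextual Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

On stochastic streams, the CAMS algorithm of Liu, Xia, Stevens and Chen selects one of $k$ models by an exponentially weighted vote of $m$ policies. Its stated regret is of order $\ln m/\Delta^2$, where $\Delta$ is the gap of the best policy. The known lower bound is of order $\ln m/\Delta$. We determine how much of this difference voting can recover. For CAMS itself the answer is none: its regret can be $\Omega(\ln m/\Delta^2)$, and its worst-case regret on i.i.d. streams is linear in the horizon. With all labels and the best schedule of learning rates, the worst-case regret of the vote is

$$\Theta\Big(\frac{\ln m}{\Delta}+k\ln m\cdot\ln\Big(1+\frac1{k\Delta^2}\Big)\Big)$$

for $k\ge3$, small $\Delta$, and $m$ at least a fixed polynomial in $k$. Thus no schedule removes the factor $1/\Delta^2$ when there are many models. In the same range we find the worst-case excess risk of the vote at every learning rate, up to universal constants. Our upper bound also shows that the classical Weighted Majority algorithm, run at a constant rate, loses its factor of two on i.i.d. data.

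## 1 Introduction

In contextual model selection, a learner holds several pre-trained classifiers and a collection of policies. Each policy recommends a classifier for the current input. The learner can use weights on the policies in two ways: it can sample a policy and follow it, or it can hold a vote. Liu et al. [1] use the vote on stochastic streams, and report that it sometimes beats every single policy.

The worst-case cost of this choice has been unclear. With all labels, sampling has regret $\Theta(\ln m/\Delta)$ [2]. The guarantee in [1, Theorem 1] is larger by a factor $1/\Delta$. The excess could come from the analysis, from the learning rate, or from voting itself. We separate these three causes.

Our contributions are the following.

- **The rate stated for CAMS cannot be improved.** With its own query rule and learning rate, CAMS can suffer constant regret per round for order $\ln m/\Delta^2$ rounds (Theorem 1).
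- **The cost of each learning rate.** After $t$ labels, the worst-case excess risk of the vote at rate $\eta$ has order
$$\min\Big\{1,\ \Big(1+\frac{\ln k}{\eta}\Big)\sqrt{\frac{\ln m}{t}}+\Big(1+\frac1{\eta^2}\Big)\frac{k\ln m}{t}\Big\}\tag{1}$$
(Theorem 2). The upper bound needs no gap, margin or noise condition.
- **The cost that no schedule removes.** The constant rate $\ln k$ is optimal among all schedules. We find its worst-case regret as a function of the horizon and the gap, including the logarithmic factor (Theorem 3). Logarithmically many labels suffice to attain this regret (Corollary 4).

| Selection rule | Learning rate | Worst-case regret over all horizons |
|---|---|---|
| Sampling [2] | $2\sqrt{\ln m/t}$ | $\Theta(\ln m/\Delta)$ |
| CAMS [1] | $\sqrt{\ln m/t}$ | $O(\ln m/\Delta^2)$, stated at fixed confidence |
| CAMS (Theorem 1) | $\sqrt{\ln m/t}$ | $\Omega(\ln m/\Delta^2)$ |
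| Vote (Theorem 3) | best schedule | $\Theta\big(\ln m\,[\Delta^{-1}+k\ln(1+k^{-1}\Delta^{-2})]\big)$ |

*Table 1: Regret on stochastic streams with gap $\Delta$.*

## 2 Related Work

**Active model selection.** Karimi et al. [5] analyze sampling and following the leader. Castro et al. [6] analyze sampling, and also voting when one expert is perfect. Without contextual policies, every model receives only its own weight, so a vote over models just follows the leader. The effects studied here need the two-level structure of [1].

**Weighted majority votes.** The mistake bound of Littlestone and Warmuth [3] carries a factor of at least two in front of the best loss. The closest work to ours is by Freund, Mansour and Schapire [4]. They study the binary vote on i.i.d. data, allow abstention, and obtain error near twice the optimum at small learning rates. They use hypotheses with independent errors to argue that this factor is necessary in their bound. Our instance for Theorem 1 and our "crowd" construction adapt that example.

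For infinite classes, the Bayesian vote can be inconsistent [7]. PAC-Bayesian bounds control a vote through the joint errors of pairs of voters [8, 9]. Among recent results, votes over level sets satisfy multiplicative oracle inequalities [10], and a different aggregate with a learned threshold attains the optimal agnostic rate [11]. We know of no earlier assumption-free bound of optimal order, with leading constant one, for the plain exponentially weighted vote.

**Exponential weights under convex losses.** For squared loss, averaging with exponential weights is suboptimal at large constant rates [12] and optimal in expectation at small constant rates [13]. For voting, (1) shows that increasing the rate never harms the worst-case order.

**Techniques.** Approximating a vote by a sampled committee is an idea of Schapire et al. [14]. Leave-one-out relations between the generalization gap of a posterior and its variance appear in the work of Watanabe [15]. We combine the two ideas in a recursion that carries a bound from one voting threshold to the next.

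## 3 Problem Statement

**Notations.** An instance consists of a distribution over examples $Z=(x,y)$, classifiers $f_1,\dots,f_k$ with $k\ge2$, and $m$ policies $\pi_i:\mathcal X\to[k]$. As in [1], the policies include the $k$ constant ones. Put
$$\ell_i(Z)=\mathbb I\{f_{\pi_i(x)}(x)\ne y\},\qquad \mu_i=\mathbb E\,\ell_i(Z),\qquad \mu^*=\mu_{i^*}=\min_i\mu_i .$$
The instance *has gap* $\Delta>0$ if $\mu_i\ge\mu^*+\Delta$ for all $i\ne i^*$. The letters $c,C$ denote positive universal constants.

Policies in [1] may output distributions over models, but the stochastic benchmark there uses only the most probable model of each policy. Rounding every policy to that model preserves the benchmark, so our upper bounds apply to general policies after rounding.

**Protocol and performance metric.** Examples $Z_1,Z_2,\dots$ are i.i.d. In each round the learner sees the context, selects a model, and may query the label. Its pseudo-regret $\overline{\mathcal R}_T$ is its expected number of mistakes in $T$ rounds minus $T\mu^*$.

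## 4 Model Selection by Weighted Vote

**The vote.** After $t$ labeled examples, let $L_{t,i}=\sum_{n\le t}\ell_i(Z_n)$ and $q_{t,i}\propto e^{-\eta L_{t,i}}$. On a context $x$, the vote selects a model $j$ that maximizes $\sum_{i:\pi_i(x)=j}q_{t,i}$. Our results hold for every way of breaking ties. Define
$$r_t(\eta)=\mathbb P(\text{the selected model errs on }Z_{t+1})-\mu^*,\qquad \beta=1-e^{-\eta}.$$
Note that $\beta\le\min\{1,\eta\}$ and that $\beta^{-2}$ has order $1+\eta^{-2}$.

A *schedule* is a deterministic sequence of positive rates $\eta_t$. It may depend on $k,m,T,\Delta$. When all labels are queried, $\overline{\mathcal R}_T=\sum_{t=0}^{T-1}r_t(\eta_t)$.

**CAMS.** We need CAMS only for two models and binary labels, with a budget that does not bind. We use the regularized policies of [1, Algorithm 1], as assumed in [1, Theorem 1]. Here they give probability $3/4$ to the recommended model and $1/4$ to the other.

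In round $t$, CAMS forms exponential weights at rate $\sqrt{\ln m/t}$ from its estimated losses. It averages the regularized policies into a distribution $w_t$ and selects the heavier model. When the models disagree, it queries with probability
$$z_t=\max\{t^{-1/2},\ \tfrac12H_2(w_{t,1})\},$$
where $H_2$ is the binary entropy in bits. With $U_t$ the query indicator, the estimated loss of policy $i$ is $(U_t/z_t)(\frac14+\frac12\ell_i(Z_t))$.

## 5 Theoretical Analysis

### 5.1 CAMS

**Theorem 1 (Regret of CAMS).** *For all $m\ge C$ and $0<\Delta\le c$, there is an instance with two models, $m$ policies and gap $\Delta$ on which*
$$\overline{\mathcal R}_T(\mathrm{CAMS})\ge cT\qquad\text{whenever}\quad C\ln m\le T\le\frac{\ln m}{16\Delta^2}.$$

The other instance parameters in [1, Theorem 1] are constants here: $\gamma=1/2$ and $p_{\min}=1/4$. So the order of that bound is attained. Taking $\Delta=\frac14\sqrt{\ln m/T}$ gives linear worst-case regret for large $T$. The proof is in Appendix A.

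### 5.2 Every learning rate

**Theorem 2 (Excess risk).**

*(a) For every instance, every $t\ge1$ and every $\eta>0$,*
$$r_t(\eta)\le 49\Big\lceil\frac{\ln k}{\eta}\Big\rceil\sqrt{\frac{\mu^*\ln m}{t}}+648\,\frac{k\ln m}{\beta^2t}.$$

*(b) Let $k\ge3$, $m\ge Ck^6$, $t\ge C\ln m$ and $\eta>0$. On some instance with $k$ models and at most $m$ policies, $r_t(\eta)$ is at least $c$ times the quantity (1).*

If the two models are the constant labels, the vote is Weighted Majority. At any fixed rate, part (a) bounds its expected risk by
$$\mu^*+O\big(\sqrt{\mu^*\ln m/t}+\ln m/t\big).$$
The proof of (a) does not use the constant policies, so this holds for every finite binary class.

The idea of the proof is that training on an example lowers the log-odds of the erring weight on it by exactly $\eta$. If the weights were often divided on a fresh example, their training and test errors would differ by more than $m$ policies allow. This controls votes near the threshold $1/2$. However, a wrong model can win with weight about $1/k$ when the correct policies split among the other models. We reach that threshold in $\lceil\ln k/\eta\rceil$ steps. The proofs are in Appendices B.1 and C.3.

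### 5.3 The best schedule

Let
$$\tau=\min\Big\{T,\frac{\ln m}{\Delta^2}\Big\},\qquad \Phi(\tau)=\sqrt{\tau\ln m}+k\ln m\cdot\ln\Big(1+\frac{\tau}{k\ln m}\Big).$$

**Theorem 3 (Regret of the best schedule).** *Suppose that all labels are queried.*

*(a) At any constant rate $\eta\ge\ln k$, the vote has $\overline{\mathcal R}_T\le C\,\Phi(\tau)$ on every instance with gap $\Delta$.*

*(b) Let $k\ge3$, $m\ge Ck^6$ and $\tau\ge C\ln m$. For every schedule, there is an instance with $k$ models, at most $m$ policies and gap $\Delta$ on which $\overline{\mathcal R}_T\ge c\,\Phi(\tau)$.*

For long horizons, a well-tuned vote matches sampling when $k=O(1/(\Delta\ln(1/\Delta)))$. When $k\ge1/\Delta^2$, every schedule suffers order $\ln m/\Delta^2$.

A single family of policies that split their votes costs order $k\ln m$. To obtain the logarithm, we let different families lead during geometrically growing time windows, so that this cost is paid once per window. The proofs are in Appendices B.2 and C.4.

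**Corollary 4 (Query complexity).** *Given $T$, a standard stopping rule attains the bound of Theorem 3(a), up to an additive $2$, with at most $32\ln(mT^2)/\Delta^2+3$ queries in expectation.*

The proof is in Appendix B.3.

## 6 Conclusion

The factor $1/\Delta^2$ in the guarantee for CAMS is real. With few models it is caused by the decaying learning rate, and a constant rate removes it. With many models it is caused by vote splitting, and no schedule removes it.

Our lower bounds concern the voting rule, as they must, since sampling does better in the worst case. Theorems 2(b) and 3(b) do not cover data-dependent rates or arbitrary adaptive query rules. The exact excess risk for $k=2$ at decaying rates also remains open.

## A Proof of Theorem 1

In all our constructions the label is a fair bit. The context records the label and every other random choice, so models and policies are deterministic functions of the context.

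Let $\alpha=1/800$ and $\Delta\le\alpha/2$. On each example exactly one model is correct, chosen uniformly. Independently, the example is *hard* with probability $\alpha$. On a hard example the $m-2$ nonconstant policies err independently: policy 1 with probability $3/4-\Delta/\alpha$, and the others with probability $3/4$. On other examples they are all correct. The constant policies have risk $1/2$. So $\mu^*=3\alpha/4-\Delta$, and the gap is $\Delta$.

Since $w_{t,1}\in[1/4,3/4]$, we always have $z_t\ge\frac12H_2(1/4)>2/5$. Dropping a term common to all policies, the estimated losses are
$$X_{t,i}=\frac{U_t\,\ell_i(Z_t)}{2z_t}\in[0,5/4].$$
Given the past, $X_{t,i}$ has mean $\mu_i/2$. For nonconstant $i$, its conditional second moment is at most $\alpha$. Put $M_{t,i}=\sum_{n<t}(X_{n,i}-\mu_i/2)$. Since $e^y\le1+y+y^2$ on $[-1,1]$, for these $i$ we get
$$\mathbb E\,e^{\lambda M_{t,i}}\le e^{\lambda^2\alpha t}\qquad(|\lambda|\le4/5).$$

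Fix $t$ with $625\ln m\le t\le\ln m/(16\Delta^2)$, and let $\eta=\sqrt{\ln m/t}$. Taking $\lambda=\pm20\eta$ gives
$$\mathbb P\big(\eta|M_{t,i}|\ge\tfrac18\ln m\big)\le2m^{400\alpha-5/2}=2m^{-2}.$$
Also $\eta t\Delta/2\le\frac18\ln m$. Outside these events, any two nonconstant policies have weights within a factor $m^{3/8}$.

For a constant policy $j$, the differences $X_{n,j}-X_{n,1}$ lie in $[-5/4,5/4]$ and have conditional mean at least $0.24$. By the Azuma–Hoeffding inequality, $j$ outweighs policy 1 with probability at most $e^{-0.018(t-1)}\le m^{-2}$. So with probability at least $1-2/m$, all weights are at most $\epsilon=m^{3/8}/(m-2)$.

Given such weights and a hard example, the erring weight among policies $2,\dots,m-2$ has mean at least $\frac34(1-3\epsilon)$ and variance at most $\epsilon/4$. CAMS errs when this weight exceeds $1/2$. For large $m$, Chebyshev's inequality therefore shows that CAMS errs in round $t$ with probability at least $7\alpha/8$.

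Each such round has regret at least $\alpha/8$. Each earlier round has regret at least $-\alpha$. Summing gives $\overline{\mathcal R}_T\ge\alpha T/16$ when $T\ge C\ln m$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 2(a)

Fix $\eta$. Let $\sigma(u)=1/(1+e^{-u})$, and define $u_n\in[-\infty,\infty]$ by
$$\sigma(u_n)=\sum_iq_{n,i}\,\ell_i(Z_{n+1}).$$
Training on $Z_n$ multiplies the weights of the policies that err on it by $e^{-\eta}$. So under $q_n$, the log-odds of the erring weight on $Z_n$ equal $u_{n-1}-\eta$. By exchangeability, the log-odds on each of $Z_1,\dots,Z_n$ have this same law.

**Lemma 5.** *Let $n\ge1$, $s\ge s'\ge0$ and $\phi(u)=\sigma(u+s)(1-\sigma(u+s'))$. Then*
$$\Big|\sqrt{\mathbb E\phi(u_n)}-\sqrt{\mathbb E\phi(u_{n-1}-\eta)}\Big|\le\sqrt{\frac{2e^s\ln m}{n}}.$$
*For $\phi=\sigma$, the same holds with right side $\sqrt{\ln m/n}$.*

*Proof.* Let $K,K'$ be geometric on $\{1,2,\dots\}$ with means $e^s,e^{s'}$, independent of each other and of the data. For $a=\sigma(u)$,
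$$\mathbb E(1-a)^K=\frac{1-a}{1+(e^s-1)a}=1-\sigma(u+s).$$
Draw two committees of sizes $K$ and $K'$, with members i.i.d. from $q_n$. Let $g(Z)$ indicate that some member of the first errs on $Z$ and no member of the second does. Let $p_g$ be the mean of $g$, and $\hat p_g$ its average on $Z_1,\dots,Z_n$. Then
$$V:=\mathbb Ep_g=\mathbb E\phi(u_n),\qquad \hat V:=\mathbb E\hat p_g=\mathbb E\phi(u_{n-1}-\eta).$$

For a fixed Boolean $g$ and $x>0$, we have $\mathbb E\exp\big(n[\hat p_g\ln x-p_g(x-1)]\big)\le1$. Given $K,K'$, there are at most $m^{K+K'}$ possible functions $g$. By Jensen's inequality, the maximum of the bracket over these functions has expectation at most $(K+K')\ln m/n$. Averaging over $K,K'$ and using $\ln x\ge1-1/x$,
$$\hat V(1-1/x)-V(x-1)\le2e^s\ln m/n .$$
The supremum of the left side over $x>0$ is $(\sqrt{\hat V}-\sqrt V)^2$. For $\phi=\sigma$, let $g$ be the loss of a single policy drawn from $q_n$. ∎

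Let $J=\lceil\ln k/\eta\rceil$. For $0\le j\le J$, define
$$s_j=\min\{j\eta,\ln k\},\qquad \phi_j(u)=\sigma(u+s_j)\big(1-\sigma(u+(j-1)\eta)\big),\qquad P_{n,j}=\mathbb E\phi_j(u_n).$$
The expected test and training errors of the weights are
$$G_n=\mathbb E\sigma(u_n),\qquad \hat G_n=\mathbb E\sigma(u_{n-1}-\eta)=\tfrac1n\mathbb E\langle q_n,L_n\rangle .$$
We use the identity
$$\sigma(u+s)-\sigma(u+s')=(1-e^{s'-s})\,\sigma(u+s)\big(1-\sigma(u+s')\big).\tag{2}$$

**Step 1: reduction to the $P_{t,j}$.** The selected model has weight at least $1/k$, so a mistake implies $u_t\ge-\ln k$. For $u\ge-\ln k$, identity (2) gives $\sigma(u+\ln k)-\sigma(u)\ge\frac14(1-\sigma(u))$. Hence for every $u$,
$$\mathbb I\{u\ge-\ln k\}\le\sigma(u)+4\big[\sigma(u+\ln k)-\sigma(u)\big].$$
Telescoping along $s_0,\dots,s_J$ and applying (2) to each term gives
$$r_t(\eta)\le G_t-\mu^*+4\beta\sum_{j=1}^JP_{t,j}.\tag{3}$$

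**Step 2: the recursion.** For $1\le j\le J$ we have $\phi_j(u-\eta)\le\phi_{j-1}(u)$. Lemma 5 and identity (2) give, respectively,
$$\sqrt{P_{n,j}}\le\sqrt{P_{n-1,j-1}}+\sqrt{2e^{s_j}\ln m/n},\qquad \beta P_{n,0}=G_n-\hat G_{n+1}.\tag{4}$$

**Step 3: the base case.** Note that $J\le(1+\ln k)/\beta\le k/\beta$. If $t<2J$, the claimed bound exceeds one. So assume $t\ge2J$, put $\varepsilon=2\ln m/t$, and consider $n\ge t/2$.

We have $L_{n,i}-\min_lL_{n,l}\le\eta^{-1}\ln(1/q_{n,i})$, and the entropy of $q_n$ is at most $\ln m$. Hence $\hat G_n\le\mu^*+\varepsilon/\eta$. Also $G_n\ge\mu^*$, and Lemma 5 gives $|\sqrt{G_n}-\sqrt{\hat G_n}|\le\sqrt\varepsilon$. It follows that
$$G_n\le\mu^*+2\sqrt{\mu^*\varepsilon}+4\varepsilon/\beta,\qquad \hat G_n\ge\mu^*-2\sqrt{\mu^*\varepsilon}.$$
By (4), $\beta P_{n,0}\le4\sqrt{\mu^*\varepsilon}+4\varepsilon/\beta$.

**Step 4: summation.** Bounding geometric series gives $\sum_{i=1}^je^{s_i/2}\le3e^{s_j/2}/\beta$ and $\sum_{j=1}^Je^{s_j}\le2k/\beta$. Iterating (4) $j$ times and squaring,
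$$P_{t,j}\le2P_{t-j,0}+36\,\varepsilon e^{s_j}/\beta^2 .$$
Substituting in (3) and using $J\le k/\beta$,
$$r_t(\eta)\le34J\sqrt{\mu^*\varepsilon}+324\,k\varepsilon/\beta^2 .$$
This implies the claim. ∎

### B.2 Proof of Theorem 3(a)

Here $J=1$ and $\beta\ge1/2$. Let $t_0=\lceil32\ln m/\Delta^2\rceil$.

For $A>0$ we have $\sum_{t=1}^n\min\{1,A/t\}\le2A\ln(1+n/A)$. By Theorem 2(a), the terms with $t\le\min\{T-1,t_0\}$ therefore sum to at most $C\Phi(34\tau)\le34C\Phi(\tau)$. It remains to treat $t>t_0$, in which case $\tau=\ln m/\Delta^2$.

For $i\ne i^*$ write $\Delta_i=\mu_i-\mu^*$. Split according to whether $L_{n,i}-L_{n,i^*}\le n\Delta_i/2$. Hoeffding's inequality gives
$$\mathbb Eq_{n,i}\le e^{-n\Delta_i^2/8}+e^{-\eta n\Delta_i/2}\le2e^{-n\Delta_i^2/8}.$$
Since $\Delta_ie^{-n\Delta_i^2/16}\le2/\sqrt n$,
$$G_n-\mu^*=\sum_{i\ne i^*}\Delta_i\,\mathbb Eq_{n,i}\le\frac{4m}{\sqrt n}e^{-n\Delta^2/16}.$$
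By Hoeffding's inequality again,
$$\mu^*-\hat G_n\le\frac1n\sum_{i\ne i^*}\mathbb E(L_{n,i^*}-L_{n,i})_+\le\frac mn\int_0^\infty e^{-(n\Delta+y)^2/(2n)}dy\le\frac{2m}{\sqrt n}e^{-n\Delta^2/2}.$$
For $n\ge t_0$, both bounds are at most $\Delta e^{-n\Delta^2/32}$, which sums to $O(1/\Delta)$. From (3) and (4),
$$r_t\le(G_t-\mu^*)+8(G_{t-1}-\hat G_t)+16k\ln m/t .$$
Put $x=1/(k\Delta^2)$. The terms with $t_0<t\le(1+x)t_0$ then sum to at most $O(1/\Delta)+16k\ln m\cdot\ln(1+x)$.

Finally, the vote follows $i^*$ whenever $q_{t,i^*}>1/2$. By Markov's inequality, for $t\ge t_0$,
$$r_t\le4me^{-t\Delta^2/8}\le4e^{-t\Delta^2/16}.$$
So the terms with $t>(1+x)t_0$ sum to $O(\Delta^{-2}e^{-x})$, and $\Delta^{-2}e^{-x}=kxe^{-x}\le k\ln(1+x)$. ∎

### B.3 Proof of Corollary 4

Let $b=\sqrt{2\ln(mT^2)}$. At the first $t\ge1$ when some policy leads all others by at least $3b\sqrt t$, stop querying and freeze the weights.

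With probability at least $1-2/T$, we have $|L_{t,i}-L_{t,i^*}-t\Delta_i|\le b\sqrt t$ for all $i\ne i^*$ and $t\le T$. On this event the learner makes at most $\lceil16b^2/\Delta^2\rceil$ queries.

On the same event, if the learner stops at time $t$, then the leader is $i^*$, every $\Delta_i\ge2b/\sqrt t$, and $\sqrt t\ge3b$. At all times $t'\in[t,T]$, the lead of $i^*$ is then at least $b\sqrt{t'}\ge6\ln m$. Since $\eta\ge\ln2$, both the frozen vote and the fully supervised vote follow $i^*$ from then on.

The complementary event adds at most $2$ to the expected regret and to the expected number of queries. ∎

## C Proofs of the Lower Bounds

Throughout, $k\ge3$ and $\theta=6/(5k)$. We first reduce the task to small abstract problems, and then construct three of them.

### C.1 An embedding lemma

A *blueprint* consists of a finite set $H$ of *templates*, a distinguished $h_0\in H$, and a random set $B\subseteq H$ of templates that err. The law of $B$ must be a finite mixture of components of two kinds:

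1. a fixed set that does not contain $h_0$;
2. a uniformly random class of a fixed partition of $H$ into $s$ possibly empty classes, where $2\le s\le1+k/3$.

Then $h_0$ has the smallest risk among the templates, say $\mu_0$, and $\mu_0\le1/2$. Let $\rho_n$ be the exponential weights on $H$ at rate $\eta$ after $n$ independent draws. For a fresh draw $B$, put
$$e_n(\eta)=\mathbb P(\rho_n(B)\ge\theta)-\mu_0 .$$
Some class of each partition has weight at least $1/s\ge\theta$. So, whatever $\rho_n$ is, every component contributes a nonnegative amount to $e_n(\eta)$.

**Lemma 6.** *There are universal constants $0<c_0\le1/2$ and $C_0$ with the following property. Let $m\ge C_0k^6$ and $0<\Delta\le1/20$, and take a blueprint with $2\le|H|\le k^3$. Set*
$$D=\Big\lfloor\frac{\ln m}{2\ln|H|}\Big\rfloor,\qquad \underline e_t(\eta)=\min\Big\{e_n(\eta):\frac t{20D}\le n\le\frac t{5D}\Big\}.$$
*There is an instance with $k$ models, at most $m$ policies and gap $\Delta$ such that, for every $\eta>0$:*

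*(i) $r_t(\eta)\ge-\min\{1,ke^{-t/32}\}$ for all $t$;*

*(ii) $r_t(\eta)\ge\Delta/2+\underline e_t(\eta)/20-ke^{-t/32}$ whenever $C_0\ln m\le t\le c_0\ln m/\Delta^2$.*

*Proof.* **Construction.** Let $d=\lfloor\frac14\log_2m\rfloor$. Besides the constant policies, there is one policy $i^*$, and one *ordinary* policy for each tuple
$$(h_1,\dots,h_D,\ b,\ v,\ o)\in H^D\times\{0,1\}^d\times[k-1]\times[12].$$
The total is at most $13km^{3/4}\le m$. The index $o$ only creates copies, which can be made distinct on contexts of probability zero. There are four types of example.

- *Block* (probability $1/10$). Choose $l\in[D]$ uniformly and draw $B$. An ordinary policy errs iff $h_l\in B$. Policy $i^*$ errs iff $h_0\in B$.
- *Coin* (probability $1/10$). Choose $l\in[d]$ uniformly and a fair bit $\xi$. An ordinary policy errs iff $b_l\ne\xi$. Policy $i^*$ errs iff $\xi=1$.
- *Gap* (probability $\Delta$). All ordinary policies err, and $i^*$ does not.
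- *Anchor* (the remaining probability, at least $3/4$). Exactly one model, chosen uniformly, is correct. All nonconstant policies recommend it.

On the first three types, model $k$ is the only wrong model. Erring policies recommend it. A correct ordinary policy recommends model $v$, and $i^*$ recommends model 1 when it is correct.

Policy $i^*$ has risk $\mu_0/10+1/20\le1/10$. Every ordinary policy has risk larger by at least $\Delta$. Every constant policy has risk at least $\frac34\cdot\frac23=\frac12$. So the instance has gap $\Delta$.

Rescale the weights after $t$ examples so that the ordinary policies have total weight one. Their weights form a product measure. Under it, $(v,o)$ is uniform, and $h_l$ follows the exponential weights from the $n_l$ examples of block $l$. In particular, each ordinary policy has weight at most $\epsilon=1/(12(k-1))$. Let $x$ be the rescaled weight of $i^*$.

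**Proof of (i).** Let $\mathcal E_1$ be the event that every model is wrong on at least as many anchors as there are non-anchors among the first $t$ examples. For each model, the difference of these counts has increments in $[-1,1]$ with mean at least $1/4$. Hoeffding's inequality gives $\mathbb P(\mathcal E_1^c)\le ke^{-t/32}$.

On $\mathcal E_1$, every constant policy has at least the loss of every ordinary policy, so it has weight at most $\epsilon$. We claim that the vote then errs on at least one class of every partition component. A coin counts as a partition with $s=2$.

Let $a_1,\dots,a_s$ be the ordinary weights of the classes, where $i^*$ errs with the first class. If the vote could be correct on all classes, then
$$x+a_1\le\frac{1-a_1}{k-1}+\epsilon,\qquad a_j\le x+\frac{1-a_j}{k-1}+\epsilon\quad(j\ge2).$$
The first inequality reads $(k-1)x+ka_1\le13/12$. The others then give $ka_j\le13/6-ka_1$. Summing,
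$$k=k\sum_ja_j\le\tfrac{13}6(s-1)\le\tfrac{13}{18}k,$$
a contradiction.

Policy $i^*$ errs on exactly one class of each partition, and nowhere else. So on $\mathcal E_1$ the vote is no better than $i^*$ on any component of the distribution. This proves (i).

**Proof of (ii).** Let $S_l$ be the number of ones minus the number of zeros seen on coin $l$, and let $Y=\sum_l(S_l)_+$. Let $N$ count the gap examples, and put $\mathcal E_2=\{N\le Y\}$.

With $\lambda=t/(10d)\ge1$, we have $\mathbb ES_l^2=\lambda$ and $\mathbb ES_l^4\le4\lambda^2$. Hölder's inequality gives $\mathbb E|S_l|\ge\sqrt\lambda/2$, so by symmetry $\mathbb EY\ge\sqrt{td/160}$. Changing one example changes $Y$ by at most $2$, so $\operatorname{Var}Y\le2t$ by the Efron–Stein inequality. By the inequalities of Chebyshev and Markov,
$$\mathbb P(\mathcal E_2^c)\le\mathbb P(Y<\mathbb EY/2)+\mathbb P(N>\mathbb EY/2)\le\frac{1280}d+\Delta\sqrt{\frac{640t}d}\le\frac15,$$
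provided $C_0$ is large and $c_0$ is small.

An ordinary policy with all $h_l=h_0$ and the empirically best $b$ has loss $L_{t,i^*}+N-Y$. So $x\le\epsilon$ on $\mathcal E_2$. On $\mathcal E_1\cap\mathcal E_2$, the vote errs whenever the erring ordinary weight $a$ is at least $\theta$, because
$$a-\frac{1-a}{k-1}\ge\frac1{5(k-1)}>2\epsilon .$$
In particular, it errs on gap examples.

The events $\mathcal E_1,\mathcal E_2$ and the counts $n_l$ do not depend on the sets drawn within the blocks. Together with the proof of (i), this gives
$$r_t(\eta)\ge\mathbb E\Big[\mathbb I_{\mathcal E_1\cap\mathcal E_2}\Big(\Delta+\frac1{10D}\sum_{l=1}^De_{n_l}(\eta)\Big)\Big]-ke^{-t/32}.$$
Each $n_l$ is binomial with mean $t/(10D)\ge C_0/10$. For large $C_0$, it lies in $[t/(20D),t/(5D)]$ with probability at least $9/10$, and also $\mathbb P(\mathcal E_1)\ge9/10$. These two events and $\mathcal E_2$ hold together with probability at least $1/2$. Since all $e_n(\eta)\ge0$, (ii) follows. ∎

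### C.2 Three blueprints

**The tie.** Let $H$ have two elements, and let $B$ be a uniformly random singleton. Then $e_n(\eta)$ is half the probability that both templates have weight at least $\theta$. Let $S_n$ be a simple random walk. Since $1/\theta-1\ge k^{1/3}$,
$$e_n(\eta)\ge\tfrac12\mathbb P\big(\eta|S_n|\le\tfrac13\ln k\big).$$
For $y\ge1$, the standard binomial estimate gives $\mathbb P(|S_n|\le y)\ge c\min\{1,y/\sqrt n\}$. Here $D\ge c\ln m$, so
$$\underline e_t(\eta)\ge c\min\Big\{1,\frac{\ln k}\eta\sqrt{\frac{\ln m}t}\Big\}\qquad\text{if }\eta\le\tfrac13\ln k.\tag{5}$$

For the other two blueprints, assume $k\ge100$ and put $p=1/\lfloor k/8\rfloor\in[8/k,16/k]$.

**Lemma 7.** *Suppose that $k^2$ templates err independently with probability $p$ on each of $N+1$ independent draws. Let $W_h=e^{-\eta L_h}$, where $L_h$ is the loss of $h$ on the first $N$ draws. If $Np\beta^2\le\frac14\ln k$, then with probability at least $9/10$ both of the following hold:*

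- *$\sum_hW_h\ge\frac12k^2(1-p\beta)^N$;*
- *the templates that err on the last draw carry at least a fraction $p/3$ of $\sum_hW_h$.*

*Proof.* We have $w:=\mathbb EW_h=(1-p\beta)^N$ and
$$\frac{\mathbb EW_h^2}{w^2}=\Big(1+\frac{p(1-p)\beta^2}{(1-p\beta)^2}\Big)^N\le e^{2Np\beta^2}\le\sqrt k .$$
By Chebyshev's inequality, the total weight lies in $[\frac12k^2w,\frac32k^2w]$ except with probability $4\sqrt k/k^2$. Likewise, the erring weight is at least $\frac12pk^2w$ except with probability $4\sqrt k/(pk^2)$. These probabilities sum to at most $k^{-1/2}\le1/10$. ∎

**The crowd.** Let $|H|=k^2$ and $\nu\in(0,1]$. With probability $\nu$ a draw is *active*: we assign the templates independently and uniformly to $1/p$ classes, and $B$ is a uniformly random class. Otherwise $B=\emptyset$. Thus $\mu_0=\nu p$.

Suppose $n\nu p\beta^2\le\frac1{40}\ln k$. By Markov's inequality, the number of active draws satisfies the hypothesis of Lemma 7 with probability at least $9/10$. Since $p/3\ge\theta$, we get $e_n(\eta)\ge\nu(0.8-p)\ge\nu/2$. Here $D\ge\ln m/(8\ln k)$, so
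$$\underline e_t(\eta)\ge\frac\nu2\qquad\text{if }\ \nu\beta^2t\le\frac{k\ln m}{1280}.\tag{6}$$

**The relay.** The last blueprint contains several crowds. Each one leads with constant probability at its own time scale.

**Lemma 8.** *There are universal constants $\Lambda\ge4$ and $k_0$ with the following property. Let $k\ge k_0$, let $1\le K\le\ln k$ be an integer, and put $n_j=\Lambda^jk\ln k$. There is a blueprint with $k^2\le|H|\le k^3$ such that*
$$e_n(\eta)\ge c\Lambda^{-j}\qquad\text{whenever }\ 1\le j\le K,\quad n_j\le n\le8n_j,\quad \eta\ge K^{-1/2}.$$

*Proof.* Let $5\delta$ be the probability that a standard normal variable is at most $-4$. Set $\Lambda=1+18/\delta$ and $\kappa=\sqrt k$. Let $H$ consist of $h_0$ and disjoint families $F_1,\dots,F_K$, each of size $k^2$. For each $j$ there are three kinds of draw.

- *Toss*, with probability $\kappa^2/n_j$: $B$ is $F_j$ or $H\setminus F_j$, with equal chances.
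- *Tax*, with probability $\kappa/n_j$: $B=F_j$.
- *Crowd*, with probability $\nu_j=\delta\Lambda^{-j}/512$: $B\subseteq F_j$ contains each member independently with probability $p$.

These probabilities sum to at most one over all $j$. With the remaining probability, $B=\emptyset$.

Fix $j,n,\eta$ as in the statement. Let $X_i$ be the loss of a member of $F_i$ minus the loss of $h_0$, counting only tosses and taxes. It is a sum of $n$ i.i.d. variables in $\{-1,0,1\}$, with
$$\mathbb EX_i=\kappa n/n_i,\qquad \kappa^2n/n_i\le\operatorname{Var}X_i\le2\kappa^2n/n_i .$$
We control three events.

- The value $-2\kappa$ is at most four standard deviations below $\mathbb EX_j$. The Berry–Esseen error is $O(1/\kappa)$. So $\mathbb P(X_j\le-2\kappa)\ge4\delta$ for large $k$.
- By Chebyshev's inequality, $\mathbb P(X_i<-\kappa)$ is at most $2\Lambda^{i-j}$ for $i<j$, and at most $16\Lambda^{j-i}$ for $i>j$. These sum to at most $18/(\Lambda-1)=\delta$.
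- Let $N$ count the crowd draws of family $j$. Then $\mathbb E[Np]\le\frac\delta4\ln k$, so $\mathbb P(Np>\frac14\ln k)\le\delta$.

Hence, with probability at least $2\delta$,
$$X_j\le-2\kappa,\qquad X_i\ge-\kappa\ \ (i\ne j),\qquad Np\le\tfrac14\ln k .$$
This event does not depend on the sets chosen in crowd draws. Condition on it, and on the next draw being a crowd draw of family $j$. The conclusions of Lemma 7 then hold for $F_j$ with probability at least $9/10$. Assume they do.

Scale the weight of $h_0$ to one. The weight outside $F_j$ is at most $Kk^2e^{\eta\kappa}$. Since $(1-p\beta)^N\ge e^{-2p\eta N}$, the weight of $F_j$ is at least $\frac12k^2e^{\eta(2\kappa-\frac12\ln k)}$. For large $k$,
$$\eta\big(\kappa-\tfrac12\ln k\big)\ge2K^{-1/2}\ln k\ge2\sqrt K\ge\ln(2K).$$
So $\rho_n(F_j)\ge1/2$, and therefore $\rho_n(B)\ge p/6\ge\theta$.

Template $h_0$ never errs on crowd draws, and all other components contribute nonnegatively. Thus $e_n(\eta)\ge\delta\nu_j$. ∎

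### C.3 Proof of Theorem 2(b)

Apply Lemma 6 with $\Delta=\sqrt{c_0\ln m/t}$. For $t\ge C\ln m$, we have $\Delta\le1/20$ and $ke^{-t/32}\le\Delta/4$. Hence
$$r_t(\eta)\ge\Delta/4+\underline e_t(\eta)/20 .$$

Let $A_1$ and $A_2$ be the two summands in (1). The tie gives $r_t(\eta)\ge c\min\{1,A_1\}$. This follows from (5) when $\eta\le\frac13\ln k$, and from the term $\Delta/4$ alone otherwise.

If $k<100$, then $A_2\le100A_1^2$ and we are done. If $k\ge100$, use the crowd with $\nu=\min\{1,k\ln m/(1280\beta^2t)\}$. By (6), it gives $r_t(\eta)\ge c\min\{1,A_2\}$. One of the two instances satisfies the claim. ∎

### C.4 Proof of Theorem 3(b)

Fix a schedule. Apply Lemma 6 with gap $\sqrt{\ln m/\tau}$, which lies between $\Delta$ and $1/20$. Call $t$ *admissible* if $C_0\ln m\le t\le c_0\tau$.

The negative terms in Lemma 6 sum to $O(\ln k)$ over all $t$. For $\tau\ge C\ln m$, they are absorbed by the gap terms of the admissible rounds. So every blueprint yields an instance with
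$$\overline{\mathcal R}_T\ge c\sqrt{\tau\ln m}+\frac1{20}\Sigma,\qquad \Sigma=\sum_{t\text{ admissible}}\underline e_t(\eta_t)\ge0.\tag{7}$$

Put $x=\tau/(k\ln m)$ and $y=\min\{x,k\}$. Since $\ln(1+x)\le\sqrt x$, we have $\Phi(\tau)\le(1+\sqrt k)\sqrt{\tau\ln m}$. So (7) settles every bounded $k$, and we may assume that $k$ exceeds a large universal constant.

Moreover, $\ln(1+x)\le\ln(1+y)+\sqrt{x/k}$, so
$$\Phi(\tau)\le2\sqrt{\tau\ln m}+k\ln m\cdot\ln(1+y).$$
It therefore suffices to find a blueprint with $\Sigma\ge ck\ln m\cdot\ln(1+y)$. Let $y_0=\max\{\Lambda^4,100/c_0^2\}$.

**Case $y\le y_0$.** Use the crowd with $\nu=1$. By (6), every admissible $t\le k\ln m/1280$ contributes at least $1/2$. Since $k$ and $\tau/\ln m$ are large,
$$\Sigma\ge c\min\{\tau,k\ln m\}=ck\ln m\cdot\min\{x,1\}.$$
This suffices because $y$ is bounded and $y\le x$.

**Case $y>y_0$.** Let $K=\lfloor\ln y/(2\ln\Lambda)\rfloor$. Then $2\le K\le\ln k$ and $K\ge c\ln(1+y)$. Let $D$ be the number of blocks for the relay with $K$ families, and put $t_j=20Dn_j$. Then
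$$\Lambda^jk\ln m\le t_j\le5\Lambda^jk\ln m .$$
The windows $[t_j,2t_j]$, for $1\le j\le K$, are disjoint. They are admissible, because $k\ge C_0$ and $2t_K\le10\sqrt y\,k\ln m\le c_0\tau$. For $t$ in window $j$, we have $[t/(20D),t/(5D)]\subseteq[n_j,8n_j]$.

Suppose first that in every window with $j\ge K/2$, at least half of the rounds have $\eta_t\ge K^{-1/2}$. Use the relay. By Lemma 8, each of these windows contributes at least $ct_j\Lambda^{-j}\ge ck\ln m$. So $\Sigma\ge cKk\ln m$.

Otherwise, in some window with $j\ge K/2$, at least half of the rounds have $\eta_t<K^{-1/2}$, and hence $\beta^2<1/K$. Use the crowd with
$$\nu=\frac{Kk\ln m}{2560\,t_j}.$$
This is at most one, since $\Lambda^{K/2}\ge K$. Bound (6) applies in each of those rounds, so $\Sigma\ge ct_j\nu\ge cKk\ln m$.

In both cases $\Sigma\ge ck\ln m\cdot\ln(1+y)$, as required. ∎
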